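\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\B}{\mathcal B}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bt}{\bm\theta}
\newcommand{\bd}{\bm\delta}
\newcommand{\bp}{\bm\phi}
\newcommand{\bs}{\bm\psi}
\newcommand{\one}{\bm 1}
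\newcommand{\Q}{\bm Q_n}
\newcommand{\K}{\bm K_n}
\newcommand{\Nbr}{N_{\mathrm{br}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diam}{diam}

\title{\bf A short proof of uniform consistency\\ for ranking with dynamic covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong, Han, Jiang and Xu proved that the maximum likelihood estimator (MLE) is uniformly consistent in the Plackett--Luce model with comparison-dependent covariates, at rates governed by the connectivity of the comparison hypergraph. We give a short, self-contained proof of their theorem. We maximize the likelihood over a cube around the true parameter and test the first-order condition twice: against the error vector, which bounds the error in the covariate effects, and against indicators of level sets, which bounds the error in the utilities. A total variation bound on the gradient of the log-likelihood lets the first test be completed without the second, so no preliminary consistency result is needed. The only concentration result used is Hoeffding's inequality. The argument also proves that the MLE exists, which was previously a hypothesis, and it improves the original rates under a weaker connectivity condition.
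\end{abstract}

\tableofcontents

\section{Introduction}

The Plackett--Luce (PL) model \citep{luce,plackett} builds a ranking from the top down, choosing each object from those still unranked with probability proportional to a latent score. On pairs it is the Bradley--Terry (BT) model \citep{bt}. In both models an object has the same score in every comparison, which leaves no room for effects such as age or home advantage.

\citet{dong} let the scores depend on the circumstances of the comparison. In their PlusDC model, the objects of a set $e$ of size $m$ are ranked as $\pi(1)\succ\cdots\succ\pi(m)$ with probability
\begin{equation}\label{model}
\PP_{\bt}\{\pi\mid e\}=\prod_{i=1}^{m}\frac{\exp\{s_{\pi(i)}(\bt;e)\}}{\sum_{r=i}^{m}\exp\{s_{\pi(r)}(\bt;e)\}},
\qquad s_j(\bt;e)=u_j+X_{e,j}^\top\bv .
\end{equation}
Here $X_{e,j}\in\R^d$ is observed, and $\bt=(\bu,\bv)$ consists of the utilities $\bu\in\R^n$ of the $n$ objects and the covariate effects $\bv\in\R^d$. The main result of that paper, its Theorem~2, says that every coordinate of the joint MLE is consistent, uniformly and at an explicit rate, as $n\to\infty$ along a deterministic sequence of well-connected designs. The purpose of this paper is to prove that theorem more simply.

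\subsection{Related work}

Entrywise bounds obtained by chaining the level sets of the estimation error, together with a union bound over cuts, are due to \citet{hxc} for pairwise comparisons and to \citet{hx} for the PL model. \citet{dong} adapt the method to bound the utility error in terms of the covariate error. They then need an inequality in the opposite direction, and reach it in two stages. The first uses a covering argument, a lower bound on the population cross-entropy and a geometric case analysis to obtain a slow rate. The second improves that rate by Taylor expansion. The proof takes about ten pages (Sections E.1--E.2 of the arXiv version, whose numbering we follow), and the existence of the MLE is supplied by a separate assumption.

Later work on covariates builds on the same method. \citet{luo} treat nonparametric covariate effects under random designs, by chaining followed by empirical process theory. The closest later result is that of \citet{liu}, who study an $\ell_1$-penalized MLE with high-dimensional covariates. They combine preliminary bounds from chaining with a perturbation analysis of the profile likelihood, and they retain the existence assumption. For fixed $d$, their Theorem~4.1 and Remark~1 already give, for the penalized estimator, the utility rate of our Theorem~\ref{thm:main} under essentially the same connectivity condition. Their rate for the covariate effects is sharper than ours. What is new here is therefore the proof and the removal of the existence assumption, rather than the rates.

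For pairwise comparisons without covariates, \citet{ym} obtain entrywise bounds on general graphs from energy estimates for truncations of the error and a contraction of its level sets. \citet{hlx} analyze a surrogate likelihood and show afterwards that its maximizer is the MLE. Our maximization over a cube plays the same role as their surrogate.

\subsection{Contribution}

The proof rests on three observations.
\begin{itemize}
\item[(i)] \emph{The covariate error can be bounded first.} Chaining already requires control of the gradient of the log-likelihood on every cut. By the coarea formula, this control extends to every direction, in terms of total variation (Lemma~\ref{lem:score}). Total variation involves only differences within edges, and so does the curvature of the likelihood. Comparing the two bounds the covariate error without any entrywise rate for the utilities. This replaces both stages of the original argument.
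\item[(ii)] \emph{Localization costs nothing.} We maximize over a cube and impose no centering constraint. Shrinking the error and lowering it on a proper upper level set are both feasible moves in the cube, and they are the only moves we need. The centered maximizer turns out to be an interior point, which proves that the MLE exists.
\item[(iii)] \emph{Chaining reduces to Markov's inequality.} On the cube, the negative Hessian is a Laplacian form with weights bounded above and below. The error therefore has small average oscillation on the edges that leave a level set. No estimates for ratios of sums of exponentials are needed, and one chain suffices instead of two.
\end{itemize}

The ingredients are known individually. The level-set chain and the union bound over cuts come from \citet{hxc} and \citet{hx}, and the use of incoherence to separate $\bu$ from $\bv$ comes from \citet{dong}. The Laplacian form of the Hessian underlies the $\ell_2$ analyses of \citet{hox} and \citet{shah}. The coarea formula is familiar from proofs of Cheeger's inequality \citep{chung}; see \citet{hein} for total variation on hypergraphs. Bounding a noise term by total variation is standard in graph denoising \citep{hr}. We prove everything we use except Hoeffding's inequality and the Borel--Cantelli lemma.

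\subsection{Organization}

Section~\ref{sec:method} describes the data and the graph quantities, and Section~\ref{sec:est} defines the estimator. Section~\ref{sec:cons} states our theorem and deduces the theorem of \citet{dong} from it. Section~\ref{sec:disc} comments on the scope of the argument. The complete proof is in Appendix~\ref{sec:proof}.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, with $n\ge2$ throughout. The indicator vector of $U\subseteq[n]$ is $\one_U$, and $\one=\one_{[n]}$. A vector in $\R^{n+d}$ is written as a pair $(\bx,\by)$ with $\bx\in\R^n$ and $\by\in\R^d$. Given a hypergraph with edge set $\EE_n$, the boundary $\partial U$ consists of the edges that meet both $U$ and its complement. The oscillation of $\bx\in\R^n$ on an edge and its total variation are
\[
\osc_e(\bx)=\max_{k\in e}x_k-\min_{k\in e}x_k,\qquad \TV(\bx)=\sum_{e\in\EE_n}\osc_e(\bx).
\]
Thus $\TV(\one_U)=|\partial U|$. The symbol $\lesssim$ hides a constant that does not depend on $n$.

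\section{Methodology}\label{sec:method}

\subsection{PL model with dynamic covariates}

For each $n$, let $\HH_n=([n],\EE_n)$ be a deterministic hypergraph with $N$ edges and deterministic covariates $X_{e,j}\in\R^d$, $j\in e\in\EE_n$. The dimension $d$ is fixed. Edges may be repeated, and are then counted with multiplicity. Edges with a single vertex carry no information and are discarded. We observe independent rankings $\pi_e\sim\PP_{\bt^*}\{\cdot\mid e\}$, $e\in\EE_n$, where the true parameter $\bt^*=(\bu^*,\bv^*)$ is normalized by $\one^\top\bu^*=0$.

\begin{assumption}[Boundedness]\label{ass:bdd}
There are constants $M\ge2$ and $R\ge1$ such that $|e|\le M$, $\|\bt^*\|_\infty\le R$ and $\|X_{e,j}\|_1\le R$ for all $n$ and all $j\in e\in\EE_n$.
\end{assumption}

\subsection{Comparison graphs}

Connectivity is measured by the two quantities used by \citet{dong}.

\begin{definition}[Modified Cheeger constant]
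Set
\[
h_n=\min_{\emptyset\ne U\subsetneq[n]}\frac{|\partial U|}{\min\{|U|,\,n-|U|\}}.
\]
We call $\HH_n$ connected when $h_n>0$.
\end{definition}

\begin{definition}[Weakly admissible sequences]\label{def:adm}
Let $\HH_n$ be connected and $\lambda\in(0,1)$. A chain $\emptyset\neq A_1\subsetneq\cdots\subsetneq A_J\subseteq[n]$ is $\lambda$-weakly admissible if, for each $i<J$, at least $\lambda|\partial A_i|$ edges of $\partial A_i$ meet $A_{i+1}\setminus A_i$. The largest length $J$ of such a chain is denoted by $D_n(\lambda)$.
\end{definition}

In the notation of \citet{dong}, $h_n=h_{\HH_n}$ and $D_n(\lambda)=\diam(\mathcal A_{\HH_n}(\lambda))$. Note that $D_n(\lambda)\ge1$.

\section{Parameter estimation}\label{sec:est}

The log-likelihood is
\[
l(\bt)=\sum_{e\in\EE_n}l_e(\bt),\qquad l_e(\bt)=\log\PP_{\bt}\{\pi_e\mid e\}.
\]
It does not change when a multiple of $\one$ is added to $\bu$. An MLE $\widehat\bt=(\widehat\bu,\widehat\bv)$ is a maximizer of $l$ over the hyperplane $\{\bt\in\R^{n+d}:\one^\top\bu=0\}$.

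The likelihood depends on $\bt$ only through the linear forms
\[
\Delta^e_{jk}(\bt)=s_j(\bt;e)-s_k(\bt;e)=u_j-u_k+(X_{e,j}-X_{e,k})^\top\bv,\qquad j,k\in e.
\]
To record them without redundancy, compare each vertex of $e$ with the smallest one, $k_e=\min e$. There are $\Nbr=\sum_e(|e|-1)\ge N$ pairs $(e,j)$ with $j\in e\setminus\{k_e\}$. They index the rows of the matrices $\Q^\top\in\R^{\Nbr\times n}$ and $\K\in\R^{\Nbr\times d}$ given by
\[
(\Q^\top\bu)_{e,j}=u_j-u_{k_e},\qquad (\K\bv)_{e,j}=(X_{e,j}-X_{e,k_e})^\top\bv .
\]
The entries of $\Q^\top\bu+\K\bv$ are then the differences $\Delta^e_{jk_e}(\bt)$.

\section{Uniform consistency of the MLE}\label{sec:cons}

The first two conditions below keep the covariate effects distinguishable from the utilities and from one another. The third concerns the hypergraph alone.

\begin{assumption}[Incoherence]\label{ass:inc}
There is $\varepsilon\in(0,1)$ such that, for all $n$, $\bx\in\R^n$ and $\by\in\R^d$,
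\[
|\langle\Q^\top\bx,\K\by\rangle|\le(1-\varepsilon)\|\Q^\top\bx\|_2\|\K\by\|_2 .
\]
\end{assumption}

\begin{assumption}[Nondegeneracy]\label{ass:nondeg}
There is $\sigma>0$ such that $\|\K\by\|_2\ge\sigma\sqrt{\Nbr}\,\|\by\|_2$ for all large $n$ and all $\by\in\R^d$.
\end{assumption}

\begin{assumption}[Connectivity]\label{ass:conn}
For some fixed $\lambda\in(0,1)$, we have $D_n(\lambda)\sqrt{(\log n)/h_n}\to0$. In particular, $\HH_n$ is connected for all large $n$.
\end{assumption}

\begin{theorem}[Existence and uniform consistency]\label{thm:main}
Let Assumptions~\ref{ass:bdd}--\ref{ass:conn} hold. There is a constant $C=C(M,R,d,\varepsilon,\sigma,\lambda)$ such that for all large $n$, with probability at least $1-(d+3)n^{-3}$, the MLE exists, is unique, and satisfies
\[
\|\widehat\bu-\bu^*\|_\infty\le C\,D_n(\lambda)\sqrt{\frac{\log n}{h_n}},\qquad
\|\widehat\bv-\bv^*\|_\infty\le C\sqrt{\frac{\log n}{h_n}}.
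\]
Almost surely, these conclusions hold for all but finitely many $n$.
\end{theorem}

Our Assumption~\ref{ass:bdd} combines Assumptions 1 and 3 of \citet{dong}, and our Assumptions~\ref{ass:inc} and~\ref{ass:nondeg} are their Assumptions 4 and 5. Their Assumption~6 is condition \eqref{oldconn} below. Their Assumption~2 requires a criterion for the unique existence of the MLE to hold with probability at least $1-n^{-2}$; we do not use it. Their theorem is thus contained in the following statement.

\begin{corollary}[Theorem 2 of \citealp{dong}]\label{cor}
Suppose that Assumptions~\ref{ass:bdd}--\ref{ass:nondeg} hold and that
\begin{equation}\label{oldconn}
D_n(\lambda)\left(\frac{\log n}{h_n}\right)^{1/4}\to0\qquad\text{for every fixed }\lambda\in(0,1).
\end{equation}
Then almost surely, for all large $n$, there is a unique MLE, and with $\lambda=1/2$,
\[
\|\widehat\bu-\bu^*\|_\infty\lesssim D_n(\lambda)^2\sqrt{\frac{\log n}{h_n}}=o(1),\qquad
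\|\widehat\bv-\bv^*\|_\infty\lesssim D_n(\lambda)\sqrt{\frac{\log n}{h_n}}=o(1).
\]
In particular, $\|\widehat\bt-\bt^*\|_\infty\to0$ almost surely. The same holds with any other fixed $\lambda\in(0,1)$.
\end{corollary}

\begin{proof}
Squaring \eqref{oldconn} gives $D_n(\lambda)^2\sqrt{(\log n)/h_n}\to0$. Since $D_n(\lambda)\ge1$, Assumption~\ref{ass:conn} holds, and the bounds of Theorem~\ref{thm:main} imply the stated ones.
\end{proof}

\begin{remark}
For designs with $D_n(\lambda)\asymp\log n$, Assumption~\ref{ass:conn} asks that $h_n/(\log n)^3\to\infty$, whereas \eqref{oldconn} asks that $h_n/(\log n)^5\to\infty$.
\end{remark}

\begin{remark}
The chain constructed in the proof has a stronger property than Definition~\ref{def:adm} requires: at least $\lambda|\partial A_i|$ edges of $\partial A_i$ are \emph{contained in} $A_{i+1}$. For $\lambda=1/2$ this is admissibility in the sense of \citet{hx}. Theorem~\ref{thm:main} therefore remains true if $D_n(\lambda)$ is replaced, in both hypothesis and conclusion, by the largest length of a chain with this stronger property.
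\end{remark}

\section{Discussion}\label{sec:disc}

The proof uses the model only through Lemma~\ref{lem:deriv} below. Each comparison contributes an independent, centered and bounded term to the gradient at $\bt^*$, and a Laplacian form with positive weights to the negative Hessian. The lower bound on the weights comes from the first choice in each ranking. The same proof therefore applies when only a prescribed number of top positions is observed in each comparison.

We do not claim that the rates are optimal. The bound for $\widehat\bv$ is just strong enough to keep the covariates from affecting the rate for $\widehat\bu$. It does not reflect the fact that all $N$ comparisons are informative about $\bv^*$. For bounds that do, see the finer analysis of \citet{liu}.

\appendix

\section{Uniform consistency}\label{sec:proof}

Section~\ref{sec:pthm} derives Theorem~\ref{thm:main} from two lemmas, which are proved in Sections~\ref{sec:pderiv} and~\ref{sec:pscore}. Sums over $\{j,k\}\subseteq e$ run over unordered pairs of distinct vertices.

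\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pthm}

Put
\[
\mu=M^{-2}\exp\{-4(R+1)^2\},\qquad \rho_n=6MR\sqrt{\frac{\log n}{h_n}}.
\]
The first lemma is a direct computation. The second contains the only concentration argument.

\begin{lemma}[Derivatives]\label{lem:deriv}
Under Assumption~\ref{ass:bdd}, the following hold.
\begin{itemize}
\item[(i)] $\mathbb E[\nabla l_e(\bt^*)]=\bm0$, and $|\bp^\top\nabla l_e(\bt^*)|\le M\max_{j,k\in e}|\Delta^e_{jk}(\bp)|$ for all $\bp\in\R^{n+d}$.
\item[(ii)] For every outcome of the rankings, there are continuous functions $w^e_{jk}=w^e_{kj}:\R^{n+d}\to(0,M]$ such that, for all $\bt,\bp,\bs\in\R^{n+d}$,
\[
-\bp^\top\nabla^2l(\bt)\,\bs=\sum_{e\in\EE_n}\sum_{\{j,k\}\subseteq e}w^e_{jk}(\bt)\,\Delta^e_{jk}(\bp)\,\Delta^e_{jk}(\bs).
\]
Moreover, $w^e_{jk}(\bt)\ge\mu$ whenever $\|\bt-\bt^*\|_\infty\le1$.
\end{itemize}
\end{lemma}

\begin{lemma}[Gradient bound]\label{lem:score}
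Let Assumption~\ref{ass:bdd} hold and let $\HH_n$ be connected. With probability at least $1-(d+3)n^{-3}$,
\begin{equation}\label{score}
|\bp^\top\nabla l(\bt^*)|\le\rho_n\bigl\{\TV(\bx)+N\|\by\|_1\bigr\}
\end{equation}
simultaneously for all $\bp=(\bx,\by)\in\R^{n+d}$.
\end{lemma}

Fix a large $n$ and an outcome for which \eqref{score} holds. The rest of the argument is deterministic. Keeping only the pairs that contain $k_e$ and then using Assumption~\ref{ass:inc}, we have for every $\bp=(\bx,\by)$
\begin{equation}\label{curv}
\sum_{e\in\EE_n}\sum_{\{j,k\}\subseteq e}\Delta^e_{jk}(\bp)^2\ \ge\ \|\Q^\top\bx+\K\by\|_2^2\ \ge\ \varepsilon\bigl(\|\Q^\top\bx\|_2^2+\|\K\by\|_2^2\bigr).
\end{equation}
By connectivity and Assumption~\ref{ass:nondeg}, the right side vanishes only if $\bx$ is constant and $\by=\bm0$. Lemma~\ref{lem:deriv}(ii) now shows that $l$ is concave on $\R^{n+d}$ and strictly concave on $\{\one^\top\bu=0\}$. Hence there is at most one MLE.

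Let $\bd=(\ba,\bb)$ maximize $l(\bt^*+\cdot)$ over the compact cube $\B=[-1,1]^{n+d}$. Call $\bp=(\bx,\by)$ a \emph{test direction} if $\bd-\tau\bp\in\B$ for all small $\tau>0$. For such $\bp$, maximality gives $\bp^\top\nabla l(\bt^*+\bd)\ge0$, and so
\[
-\int_0^1\bp^\top\nabla^2l(\bt^*+\tau\bd)\,\bd\;\mathrm d\tau=\bp^\top\nabla l(\bt^*)-\bp^\top\nabla l(\bt^*+\bd)\le\bp^\top\nabla l(\bt^*).
\]
Set $\overline w^e_{jk}=\int_0^1w^e_{jk}(\bt^*+\tau\bd)\,\mathrm d\tau\in[\mu,M]$. By the two lemmas, every test direction satisfies
\begin{equation}\label{key}
\sum_{e\in\EE_n}\sum_{\{j,k\}\subseteq e}\overline w^e_{jk}\,\Delta^e_{jk}(\bp)\,\Delta^e_{jk}(\bd)\le\rho_n\bigl\{\TV(\bx)+N\|\by\|_1\bigr\}.
\end{equation}

\subsubsection*{\underline{Step I}: The covariate effects}

The vector $\bd$ is itself a test direction. Let $Z=(\|\Q^\top\ba\|_2^2+\|\K\bb\|_2^2)^{1/2}$. Since $\osc_e(\ba)\le\sum_{j\in e}|a_j-a_{k_e}|$, the Cauchy--Schwarz inequality and Assumption~\ref{ass:nondeg} give
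\[
\TV(\ba)\le\|\Q^\top\ba\|_1\le\sqrt{\Nbr}\,Z,\qquad
N\|\bb\|_1\le\Nbr\sqrt d\,\|\bb\|_2\le\frac{\sqrt d}{\sigma}\sqrt{\Nbr}\,Z .
\]
Taking $\bp=\bd$ in \eqref{curv} and \eqref{key}, we get $\mu\varepsilon Z^2\le\rho_n(1+\sqrt d/\sigma)\sqrt{\Nbr}\,Z$. Therefore
\begin{equation}\label{bbound}
\|\bb\|_\infty\le\|\bb\|_2\le\frac{Z}{\sigma\sqrt{\Nbr}}\le c_1\rho_n,\qquad c_1=\frac{\sigma+\sqrt d}{\mu\varepsilon\sigma^2}.
\end{equation}

\subsubsection*{\underline{Step II}: The utilities}

Let $a_{\min}$ and $a_{\max}$ be the extreme entries of $\ba$, and let $U_t=\{k:a_k\ge t\}$. Fix $t\in(a_{\min},a_{\max}]$. On $U_t$ we have $a_k>a_{\min}\ge-1$, so $\bp=(\one_{U_t},\bm0)$ is a test direction. Only pairs separated by $U_t$ contribute to \eqref{key}, which becomes
\[
\sum_{e\in\partial U_t}\ \sum_{j\in e\cap U_t}\ \sum_{k\in e\setminus U_t}\overline w^e_{jk}\bigl\{a_j-a_k+(X_{e,j}-X_{e,k})^\top\bb\bigr\}\le\rho_n|\partial U_t| .
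\]
Every difference $a_j-a_k$ here is positive, and on each edge the largest of them is $\osc_e(\ba)$. An edge contributes at most $M^2$ pairs, and $|\overline w^e_{jk}(X_{e,j}-X_{e,k})^\top\bb|\le2MRc_1\rho_n$ by \eqref{bbound}. It follows that
\begin{equation}\label{avg}
\sum_{e\in\partial U_t}\osc_e(\ba)\le c_2\rho_n|\partial U_t|,\qquad c_2=\frac{1+2M^3Rc_1}{\mu}.
\end{equation}

Put $\eta=c_2\rho_n/(1-\lambda)$. By \eqref{avg} and Markov's inequality, at least $\lambda|\partial U_t|$ edges of $\partial U_t$ have $\osc_e(\ba)\le\eta$. Such an edge has a vertex in $U_t$, so it is contained in $U_{t-\eta}$. It also has a vertex outside $U_t$, so it meets $U_{t-\eta}\setminus U_t$. Connectivity gives $\partial U_t\neq\emptyset$, and hence $U_t\subsetneq U_{t-\eta}$.

Now let $A_i=U_{a_{\max}-(i-1)\eta}$, and let $J$ be the first index with $A_J=[n]$. For $i<J$, the level $a_{\max}-(i-1)\eta$ lies in $(a_{\min},a_{\max}]$. By the previous paragraph, $A_1,\dots,A_J$ is $\lambda$-weakly admissible. Thus
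\begin{equation}\label{abound}
a_{\max}-a_{\min}\le(J-1)\eta\le\frac{c_2}{1-\lambda}\,D_n(\lambda)\rho_n .
\end{equation}

\subsubsection*{\underline{Step III}: Removing the cube}

Let $\widetilde\ba=\ba-n^{-1}(\one^\top\ba)\one$ and $\widetilde\bd=(\widetilde\ba,\bb)$. Then $l(\bt^*+\widetilde\bd)=l(\bt^*+\bd)$ and $\|\widetilde\ba\|_\infty\le a_{\max}-a_{\min}$. The right sides of \eqref{bbound} and \eqref{abound} are deterministic and tend to zero by Assumption~\ref{ass:conn}. Once both are less than $1$, the point $\widetilde\bd$ is a maximizer over $\B$ that lies in the interior of $\B$. So $\bt^*+\widetilde\bd$ is a local maximizer of the concave function $l$, and therefore a global one.

Since $\one^\top(\bu^*+\widetilde\ba)=0$, the point $\widehat\bt=\bt^*+\widetilde\bd$ is the unique MLE, and \eqref{bbound} and \eqref{abound} are the claimed error bounds. The almost sure statement follows from the Borel--Cantelli lemma, because $\sum_n n^{-3}<\infty$. \qed

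\subsection{Proof of Lemma~\ref{lem:deriv}}\label{sec:pderiv}

Fix an edge $e$ of size $m$. For $i\in[m]$, let $p_i$ be the distribution on $e$ that is supported on $\{\pi_e(i),\dots,\pi_e(m)\}$ and is proportional there to $\exp\{s_k(\bt;e)\}$. Each $s_k(\cdot\,;e)$ is linear, so differentiating the logarithm of \eqref{model} gives
\begin{align*}
\bp^\top\nabla l_e(\bt)&=\sum_{i=1}^m\sum_{k\in e}p_i(k)\,\Delta^e_{\pi_e(i)k}(\bp),\\
-\bp^\top\nabla^2l_e(\bt)\,\bs&=\sum_{i=1}^m\operatorname{Cov}_{k\sim p_i}\bigl(s_k(\bp;e),s_k(\bs;e)\bigr)
=\sum_{i=1}^m\sum_{\{j,k\}\subseteq e}p_i(j)p_i(k)\,\Delta^e_{jk}(\bp)\,\Delta^e_{jk}(\bs).
\end{align*}
The first formula gives the bound in (i). Differentiating $\sum_\pi\PP_{\bt}\{\pi\mid e\}=1$ at $\bt^*$ shows that the mean is zero.

For (ii), take $w^e_{jk}(\bt)=\sum_{i=1}^mp_i(j)p_i(k)$. This is at most $M$, and it is at least $p_1(j)p_1(k)>0$ because $p_1$ is supported on all of $e$. If $\|\bt-\bt^*\|_\infty\le1$, then $|s_k(\bt;e)|\le(R+1)^2$ for all $k\in e$. Hence $p_1(k)\ge M^{-1}\exp\{-2(R+1)^2\}=\sqrt\mu$, and $w^e_{jk}(\bt)\ge\mu$. \qed

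\subsection{Proof of Lemma~\ref{lem:score}}\label{sec:pscore}

Write $\nabla l(\bt^*)=(\bm f,\bm g)$ with $\bm f\in\R^n$ and $\bm g\in\R^d$. Hoeffding's inequality \citep{hoeffding} states that a sum $S$ of $q$ independent centered variables with values in $[-L,L]$ satisfies $\PP\{|S|>z\}\le2\exp\{-z^2/(2qL^2)\}$ for $z>0$. With $L=2MR$, our choice of $\rho_n$ gives
\[
\PP\{|S|>\rho_nq\}\le2n^{-4q/h_n}.
\]
By Lemma~\ref{lem:deriv}(i), this applies to two kinds of sums.
\begin{itemize}
\item $S=\one_U^\top\bm f$ with $1\le|U|\le n/2$. Edges outside $\partial U$ contribute zero, so we may take $q=|\partial U|\ge h_n|U|$.
\item $S=g_r$ with $r\in[d]$. Here $q=N\ge|\partial\{1\}|\ge h_n$.
\end{itemize}
By a union bound, outside an event of probability at most $2\sum_{k\ge1}n^kn^{-4k}+2dn^{-4}\le(d+3)n^{-3}$,
\begin{equation}\label{cuts}
\|\bm g\|_\infty\le\rho_nN\qquad\text{and}\qquad|\one_U^\top\bm f|\le\rho_n|\partial U|
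\end{equation}
for all $U$ with $|U|\le n/2$. Lemma~\ref{lem:deriv}(i) also gives $\one^\top\bm f=0$. Since a set and its complement have the same boundary, \eqref{cuts} then holds for every $U\subseteq[n]$.

Given $\bx\in\R^n$ with extreme entries $x_{\min}$ and $x_{\max}$, let $V_t=\{k:x_k\ge t\}$. Then $\bx=x_{\min}\one+\int_{x_{\min}}^{x_{\max}}\one_{V_t}\,\mathrm dt$. An edge $e$ belongs to $\partial V_t$ exactly when $\min_{k\in e}x_k<t\le\max_{k\in e}x_k$. Therefore
\[
|\bx^\top\bm f|\le\int_{x_{\min}}^{x_{\max}}|\one_{V_t}^\top\bm f|\,\mathrm dt\le\rho_n\int_{x_{\min}}^{x_{\max}}|\partial V_t|\,\mathrm dt=\rho_n\TV(\bx).
\]
Adding $|\by^\top\bm g|\le\rho_nN\|\by\|_1$ proves \eqref{score}. \qed

\end{document}
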